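\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cM{\mathcal{M}}
\def\diam{\mathrm{Diam}}
\def\unif{\mathrm{Unif}}
\def\apx{\mathrm{apx}}
\def\pure{\mathrm{pure}}
\def\rd{\,\mathrm{d}}

\title{Proving the Purification Theorem with a Pointwise Density Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the purification theorem of Lin, Wang, Ma and Wang. The theorem says that an $(\varepsilon,\delta)$-differentially private output in a bounded domain becomes $(\varepsilon+\varepsilon',0)$-differentially private after mixing with a uniform distribution and adding a little Laplace noise. The original proof passes through auxiliary distributions, a conversion from total variation to $\infty$-Wasserstein distance, and a duality theorem for couplings. We compare the two output densities at a single point, using only the definition of privacy and the fact that shrinking a convex body by a factor $t$ multiplies its volume by $t^d$. The proof covers the same algorithm with the same constants, in every parameter regime. It also applies to any convex body, and shows that for small $\delta$ and $\varepsilon'\le1$ the noise can be reduced by a factor of the dimension.
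\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} asks that changing one record change the probability of any event by at most a fixed factor. Its approximate form also tolerates an additive error.

\begin{definition}[Differential privacy \cite{DMNS06,DR14}]
\label{def:dp}
A mechanism $\cM$ is $(\varepsilon,\delta)$-DP if
\[
\P[\cM(D)\in S]\le e^{\varepsilon}\,\P[\cM(D')\in S]+\delta
\]
whenever $S$ is measurable and $D\simeq D'$ are neighboring datasets. The case $\delta=0$ is called pure DP, or $\varepsilon$-DP.
\end{definition}

On a finite output space, the additive error is easy to remove. Mixing with the uniform distribution gives every outcome a minimum probability, and a $\delta$ that is small compared with this minimum can be absorbed into the factor $e^\varepsilon$. On a continuous space mixing is not enough, since mass $\delta$ may sit on a set of volume zero.

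Lin, Wang, Ma and Wang \cite[Theorem~1]{LWMW25} showed that mixing followed by Laplace noise does suffice. They call this \emph{purification}, and they use it to obtain pure DP algorithms for empirical risk minimization, propose-test-release and query release. Their proof rests on optimal transport and looks quite different from the finite argument. We show that the finite argument carries over, once probabilities of outcomes are replaced by values of the output density.

\subsection{Summary of the Results}

Our contributions are as follows.
\begin{enumerate}
\item We prove the purification theorem directly from Definition~\ref{def:dp}, for the original algorithm and noise scale (Theorem~\ref{thm:main}). The whole proof is Lemma~\ref{lem:avg} and Section~\ref{sec:proof}. Table~\ref{tab:compare} compares it with the original.
\item The proof gives somewhat more without extra work. The domain may be any convex body, its diameter may be twice that used in the original proof, and the privacy loss is at most $\log(e^\varepsilon+e^{\varepsilon'}-1)\le\varepsilon+\varepsilon'$.
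\item For small $\delta$ and $\varepsilon'\le1$, the same inequalities justify a noise scale that is $d$ times smaller (Corollary~\ref{cor:less}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Ingredients of the two privacy proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{p{2.6cm}|p{6.3cm}|p{4.6cm}}
Step & Proof in \cite{LWMW25} & This paper\\\hline
Using $(\varepsilon,\delta)$-DP & An auxiliary $\varepsilon$-indistinguishable pair, close in total variation \cite[Lemma~3.17]{DR14} & Integrating Definition~\ref{def:dp}\\
Geometry & A ball inside the shell around an arbitrary open set & Shrinking the domain toward one point\\
Couplings & Dual form of $W_\infty$ and existence of an optimal coupling \cite{GS84} & None\\
Using the noise & A perturbation lemma for coupled laws & Triangle inequality for $\|\cdot\|_1$\\
Conclusion & A chain of three max-divergence bounds & $ze^{z/2}\le e^z-1$ for $z\ge0$\\\hline
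\end{tabular}
\end{table}

\noindent\textbf{Technical summary.} The output density at a point $y$ is the expectation of the Laplace kernel centered at $y$, evaluated at the mixed output. Approximate DP controls this expectation up to an additive error, namely $\delta$ times the oscillation of the kernel over the domain. The uniform component bounds the same expectation from below, by the mixing weight times the average of the kernel. It therefore suffices to compare the oscillation of one explicit function with its average, and this is a one-variable integral.

\subsection{Related Work}

The closest work is \cite{LWMW25}, whose proof builds on the $W_\infty$ method of \cite{LMWRB24}. We know of no other proof of its main theorem. All references to it follow the NeurIPS version.

The finite argument that we imitate is folklore; see \cite[Lemma~3.2]{HC22}, and \cite{CHU26} for a recent use. One can reduce to it by rounding the output to a grid, as in \cite{BGMZ22} for scalar outputs and in \cite[Appendix~D]{LWMW25}, where the idea is credited to a reviewer. That reduction is also short. However, it analyzes a different algorithm, and the $\ell_1$ error bound derived for it there is weaker. A variant of purification with geometric noise is modeled in \cite{FMS25} by a channel calculus for $f$-DP.

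Our ingredients have precedents. Mangoubi and Vishnoi \cite{MV22} compare a smoothed density pointwise with a log-Lipschitz target, using uniform noise, dilation and rejection. Paying $\delta$ only on the oscillation of a function is a form of Dobrushin contraction; compare \cite[Theorem~1]{BBGG19}. Bounding an average from below by shrinking a convex body toward a maximizer is the argument of Blum and Kalai \cite{BK99} for universal portfolios, and related shrinking steps occur in \cite{MV22,LWMW25}. Our contribution is to combine these into a direct proof with the required constants.

\section{Main Theorem: Uniform Mixing and Laplace Noise}
\label{sec:main}

In this section, we recall the algorithm of \cite{LWMW25} and state its guarantees.

\begin{algorithm}[ht]
\caption{Purification \cite[Algorithm~1]{LWMW25}}
\label{alg:main}
\textbf{Input:} $x_\apx=\cM(D)$; $\Theta,q,R,\delta$ as in Assumption~\ref{as:domain}; $\varepsilon'>0$; $\omega\in(0,1]$\;
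Set $\tau\gets\left(\frac{\delta}{2\omega}\right)^{1/d}$, \ $\Delta\gets 2d^{1-1/q}R\tau$, \ $b\gets 2\Delta/\varepsilon'$\;
Draw $U\sim\unif(\Theta)$. Set $X\gets U$ with probability $\omega$, and $X\gets x_\apx$ otherwise\;
Draw $Z\in\R^d$ with independent $\mathrm{Laplace}(b)$ coordinates\;
\textbf{Output:} $x_\pure\gets X+Z$\;
\end{algorithm}

\noindent\textbf{Notations.} A convex body is a compact convex subset of $\R^d$ with nonempty interior. We write $\diam_p(\Theta)$ for the diameter of $\Theta$ in the $\ell_p$ norm. The vector $Z$ has density $(2b)^{-d}e^{-\|z\|_1/b}$. We take $\delta>0$ throughout. For $\delta=0$ there is no noise and the claims are immediate.

\begin{assumption}
\label{as:domain}
The mechanism $\cM$ is $(\varepsilon,\delta)$-DP. Its values lie in a convex body $\Theta\subset\R^d$ with $\diam_q(\Theta)\le 2R$, where $q\in[1,\infty]$.
\end{assumption}

\begin{theorem}
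\label{thm:main}
Under Assumption~\ref{as:domain}, the output of Algorithm~\ref{alg:main} is $\log(e^\varepsilon+e^{\varepsilon'}-1)$-DP, and hence $(\varepsilon+\varepsilon')$-DP. For every $p\in[1,\infty)$,
\begin{equation}
\label{eq:util}
\E\|x_\pure-x_\apx\|_p\le\omega\,\diam_p(\Theta)+p\,d^{\frac1p-\frac1q}\cdot\frac{4Rd}{\varepsilon'}\left(\frac{\delta}{2\omega}\right)^{\frac1d}.
\end{equation}
In particular, if $\Theta$ is an $\ell_q$ ball of diameter $R$ and $q<\infty$, then
\begin{equation}
\label{eq:util-q}
\E\|x_\pure-x_\apx\|_q\le\omega R+\frac{4qRd}{\varepsilon'}\left(\frac{\delta}{2\omega}\right)^{\frac1d}.
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original statement]
\label{rmk:statement}
Assumption~1 of \cite{LWMW25} calls $R$ the radius of the ball $\Theta$, while the proof there uses $R$ as its diameter. Theorem~\ref{thm:main} gives privacy under both readings. Inequality~\eqref{eq:util-q} is the utility bound proved in \cite[Appendix~F.4]{LWMW25}, and its case $q=1$ is the $\ell_1$ bound displayed in their Theorem~1. When $d\ge2$, that display must be read with $q=1$ and with $R$ the diameter, since it is false otherwise (Appendix~\ref{app:statement}). An $\ell_1$ bound valid in all cases is \eqref{eq:util} with $p=1$.
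\end{remark}

The proof also permits a smaller noise scale. We defer the short calculation to Appendix~\ref{app:less}.

\begin{corollary}[Purification with less noise]
\label{cor:less}
Under Assumption~\ref{as:domain}, suppose that
\[
t:=e\left(\frac{\delta}{\omega(e^{\varepsilon'}-1)}\right)^{1/d}\le1 .
\]
Then Algorithm~\ref{alg:main} with $b=t\,\diam_1(\Theta)/d$ is $(\varepsilon+\varepsilon')$-DP, and
\[
\E\|x_\pure-x_\apx\|_1\le(\omega+t)\,\diam_1(\Theta).
\]
If $d\ge2$, $\varepsilon'\le1$ and $\diam_q(\Theta)=R$, this scale is at most $\frac1d\cdot\frac{2\Delta}{\varepsilon'}$.
\end{corollary}

\section{Technical Lemma: from One Point to the Average}

In this section, we show that a function that decays slowly away from one point of a convex body cannot have a small average. This is the only geometric fact we need.

\begin{lemma}
\label{lem:avg}
Let $\Theta\subset\R^d$ be a convex body, $U\sim\unif(\Theta)$, $b>0$ and $L=\diam_1(\Theta)/b$. Let $x^*\in\Theta$, and let $f$ be a measurable function with $f(x)\ge e^{-\|x-x^*\|_1/b}$ on $\Theta$. Then
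\begin{align}
\P\big[f(U)\ge e^{-Lt}\big]&\ge t^d &&\text{for all } t\in[0,1],\label{eq:shrink}\\
\E f(U)&\ge\tau^{d-1}e^{-\tau L}\,\frac{1-e^{-L}}{L} &&\text{for all }\tau\in(0,1].\label{eq:avg}
\end{align}
\end{lemma}

\begin{proof}
The set $x^*+t(\Theta-x^*)$ lies in $\Theta$ by convexity, and it has a fraction $t^d$ of the volume. Its points are within $\ell_1$ distance $t\,\diam_1(\Theta)$ of $x^*$. This proves \eqref{eq:shrink}.

By \eqref{eq:shrink}, $f(U)$ stochastically dominates $e^{-LV^{1/d}}$, where $V\sim\unif[0,1]$. In the integral below, keep only $v\le\tau^{d-1}$ and substitute $v=\tau^{d-1}s$. Since $(\tau^{d-1}s)^{1/d}\le\max\{\tau,s\}\le\tau+s$, we get
\[
\E f(U)\ \ge\ \int_0^1e^{-Lv^{1/d}}\rd v\ \ge\ \tau^{d-1}\int_0^1e^{-L(\tau+s)}\rd s\ =\ \tau^{d-1}e^{-\tau L}\,\frac{1-e^{-L}}{L}.\qedhere
\]
\end{proof}

\section{Privacy and Utility Analysis: Proof of Theorem~\ref{thm:main}}
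\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with privacy. Let $L=\diam_1(\Theta)/b$. Since $\diam_1(\Theta)\le2d^{1-1/q}R$, the choice of $b$ gives $2\tau L\le\varepsilon'$.

Let $X$ and $X'$ be the mixed points that Algorithm~\ref{alg:main} forms on neighboring datasets. Fix $y\in\R^d$, let $x^*$ be a point of $\Theta$ nearest to $y$ in $\ell_1$, and put
\[
f(x)=\exp\left(\frac{\|y-x^*\|_1-\|y-x\|_1}{b}\right).
\]
The two output densities at $y$ are $\E f(X)$ and $\E f(X')$, up to a common positive factor. So it suffices to show that
\begin{equation}
\label{eq:goal}
\E f(X)\le(e^\varepsilon+e^{\varepsilon'}-1)\,\E f(X').
\end{equation}
By the triangle inequality and the choice of $x^*$, we have $e^{-L}\le e^{-\|x-x^*\|_1/b}\le f(x)\le1$ on $\Theta$. If $\tau>1$, then $L\le\varepsilon'$, and these bounds already give \eqref{eq:goal}. Assume now that $\tau\le1$.

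Mixing preserves the inequality in Definition~\ref{def:dp}, so $\P[f(X)>a]\le e^\varepsilon\,\P[f(X')>a]+\delta$ for every $a$. For $a<e^{-L}$ both probabilities equal $1$, and the term $\delta$ can be dropped. Integrating over $a\in[0,1]$ gives
\begin{equation}
\label{eq:dp}
\E f(X)\le e^\varepsilon\,\E f(X')+\delta(1-e^{-L}).
\end{equation}
The uniform component of $X'$ gives $\omega\,\E f(U)\le\E f(X')$. Using $\delta=2\omega\tau^d$ and \eqref{eq:avg}, we obtain
\[
\delta(1-e^{-L})\ \le\ 2\tau L\,e^{\tau L}\,\omega\,\E f(U)\ \le\ \varepsilon'e^{\varepsilon'/2}\,\E f(X')\ \le\ (e^{\varepsilon'}-1)\,\E f(X'),
\]
where the last step is $\varepsilon'/2\le\sinh(\varepsilon'/2)$. Together with \eqref{eq:dp}, this proves \eqref{eq:goal}. Finally, $e^\varepsilon+e^{\varepsilon'}-1\le e^{\varepsilon+\varepsilon'}$.

For utility, we argue as in \cite{LWMW25}. The points $X$ and $x_\apx$ lie in $\Theta$ and differ with probability at most $\omega$, so
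\begin{equation}
\label{eq:split}
\E\|x_\pure-x_\apx\|_p\le\E\|X-x_\apx\|_p+\E\|Z\|_p\le\omega\,\diam_p(\Theta)+\E\|Z\|_p .
\end{equation}
By Jensen's inequality, $\E\|Z\|_p\le(d\,\Gamma(p+1))^{1/p}\,b\le p\,d^{1/p}\,b$. Substituting $b=4d^{1-1/q}R\tau/\varepsilon'$ gives \eqref{eq:util}, and taking $p=q$ gives \eqref{eq:util-q}.
\end{proof}

The next example shows that the constant in the noise scale cannot be lowered uniformly over the settings allowed by Assumption~\ref{as:domain}.

\begin{example}[Tightness of the constant]
Take $d=1$, $\Theta=[0,1]$ and $R=1/2$, so that $b=\delta/(\omega\varepsilon')$. On one dataset $D$, let $\cM$ output $0$ with probability $\delta$ and $1$ otherwise. On all other datasets, let it output $1$. This mechanism is $(0,\delta)$-DP. Run Algorithm~\ref{alg:main} with scale $cb$ for a fixed $c\in(0,1)$, and put $L=1/(cb)$. At $y=0$, the ratio of the output densities on $D$ and on a neighbor is
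\[
1+\frac{(1-\omega)\,\delta\,(1-e^{-L})}{(1-\omega)e^{-L}+\omega(1-e^{-L})/L}\ \longrightarrow\ 1+\frac{(1-\omega)\varepsilon'}{c}\qquad(\delta\to0).
\]
The limit exceeds $e^{\varepsilon'}$ when $\omega$ and $\varepsilon'$ are small enough.
\end{example}

\section{Conclusion and Limitation}

Purification works on a convex body for the same reason as on a finite set: the uniform component supplies a lower bound that absorbs the additive error. The Laplace noise makes this comparison possible at the level of densities. Since the algorithm and its parameters are unchanged, Theorem~\ref{thm:main} can replace the original theorem in its applications. A limitation is that our argument does not produce the conversion from total variation to $W_\infty$ of \cite{LMWRB24,LWMW25}. That conversion is not needed here, but it has other uses, such as the Gaussian DP guarantees of \cite{LMWRB24}.

\appendix

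\section{Deferred Proofs in Section~\ref{sec:main}}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Details for Remark~\ref{rmk:statement}}
\label{app:statement}

The display in \cite[Theorem~1]{LWMW25} is $\E\|x_\pure-x_\apx\|_1\le\omega R+4Rd\tau/\varepsilon'$. Let $d\ge2$.

\emph{The display requires $q=1$.} Since $Z$ is symmetric, $\E\|w+Z\|_1\ge\E\|Z\|_1$ for every fixed $w$. Hence
\[
\E\|x_\pure-x_\apx\|_1\ \ge\ db\ =\ d^{1-1/q}\cdot\frac{4Rd\tau}{\varepsilon'}.
\]
For $q>1$, this exceeds the displayed bound once $\varepsilon'$ is small enough.

\emph{The display requires $R$ to be the diameter.} Let $\Theta$ be the $\ell_1$ ball of radius $R$ about the origin, and let $\cM$ always output $(R,0,\dots,0)$. As $\delta\to0$, the displayed bound tends to $\omega R$, whereas the expected error tends to $\omega\big(R+\sum_{i\ge2}\E|U_i|\big)>\omega R$.

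For $d=1$, the display holds under either reading. All the norms coincide, and $\E|U-x|\le R$ for every $x$ in an interval $\Theta$ of length at most $2R$. The first inequality in \eqref{eq:split} then gives the claim.

\subsection{Proof of Corollary~\ref{cor:less}}
\label{app:less}

\begin{proof}
Define $f$ and $L$ as in Section~\ref{sec:proof}, with the new value of $b$, so that $Lt=d$. The derivation of \eqref{eq:dp} is valid for every $b>0$. By \eqref{eq:shrink},
\[
\E f(X')\ \ge\ \omega\,\E f(U)\ \ge\ \omega\,t^de^{-d}\ =\ \frac{\delta}{e^{\varepsilon'}-1}.
\]
Together with \eqref{eq:dp}, this gives \eqref{eq:goal}. The utility bound is \eqref{eq:split} with $p=1$ and $\E\|Z\|_1=db$.

If $d\ge2$ and $\varepsilon'\le1$, then $t\le e\,(2/\varepsilon')^{1/d}\,\tau\le e\sqrt2\,\tau/\varepsilon'\le4\tau/\varepsilon'$. If also $\diam_q(\Theta)=R$, then $\diam_1(\Theta)\le d^{1-1/q}R$, and so $db\le4d^{1-1/q}R\tau/\varepsilon'=2\Delta/\varepsilon'$.
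\end{proof}

\end{document}
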